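# Cost-independent bounds on the curvature and the number of holes of optimal shapes governed by a non-smooth PDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize $F(y_\Omega|_E)+\alpha|\Omega|$ over shapes $E\subset\Omega\subset D$ of arbitrary topology in dimension two, three or four. The state $y_\Omega$ solves the Dirichlet problem for $-\Delta y+\beta(y)=f$, where $\beta$ is monotone and merely locally Lipschitz. We assume that $D$ is $C^{1,1}$, $E$ is Lipschitz and $D\setminus\bar E$ is connected. The function $f-\beta(0)$ is bounded and of one sign, and outside $\bar E$ it is Hölder continuous and bounded away from zero. We prove that on each compact subset of $D\setminus\bar E$ the boundary of a globally optimal shape obeys a $C^{2,\gamma}$ bound that depends neither on $\alpha>0$ nor on the cost $F$. The same holds for the number of holes meeting that set. The cost has to be continuous for classical optimal shapes and is arbitrary for relaxed ones. Consequently, for an open and dense set of true shapes, volume-penalized tracking does not recover the shape as $\alpha\searrow0$, even from exact data.

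**Key words.** Shape and topology optimization, non-smooth PDEs, a priori estimates, exact penalization, free boundaries

## 1. Introduction

We prove a priori bounds for the geometry and the topology of the solutions of the optimal design problem

$$
\left.\begin{aligned}
\min_{\Omega\in\mathcal O}\quad &F(y_\Omega|_E)+\alpha|\Omega|\\
\text{s.t.}\quad &-\Delta y_\Omega+\beta(y_\Omega)=f\ \text{ in }\Omega,\qquad y_\Omega=0\ \text{ on }\partial\Omega .
\end{aligned}\right\}\tag{$P_\Omega$}
$$

Here $D\subset\mathbb R^d$, $2\le d\le4$, is a holdall domain, $E\Subset D$ is the observation set, and $\alpha>0$. The class $\mathcal O$ consists of all $C^2$ domains with $E\subset\Omega\Subset D$. The monotone function $\beta$ need not be differentiable. For $d=2$ and $F(y)=\int_E(y-y_d)^2$, this is the problem studied by Betz [5].

We make two structural assumptions. The design region $G:=D\setminus\bar E$ is connected, and $f-\beta(0)$ has one sign in $D$ and stays away from zero in $G$. Section 2 lists the regularity required of the data. Our main result, Theorem 5.4, bounds the curvature of a globally optimal shape on any compact set $K\subset G$, as well as the number of its holes that meet $K$. The bounds depend only on $K,D,E,\beta$ and $f$. They are the same for all $\alpha>0$ and all continuous $F$, and hence for all desired states $y_d$.

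This is unexpected. For $\alpha=0$, every $\Omega^\dagger\in\mathcal O$ is optimal for some desired state, namely $y_d=y_{\Omega^\dagger}|_E$. One would therefore expect optimal shapes to become as intricate as $\Omega^\dagger$ when $\alpha$ is small, all the more since the volume controls neither perimeter nor topology. In fact a typical $\Omega^\dagger$ keeps a positive distance from all shapes that are optimal for some $\alpha>0$ and some cost (Corollary 5.5).

We briefly review the literature. Bounds on the regularity or on the number of holes are usually *imposed* in order to obtain existence [13, 23]. Without them the problem relaxes to one for measures [9, 15]. The functional variational approach [24] allows any finite number of holes. Within it, [5] derives necessary conditions for an optimal shape that is assumed to belong to $\mathcal O$.

Regularity of optimal shapes is classical for energy functionals [3, 1]. The work closest to ours is that of Buttazzo, Maiale, Mazzoleni, Tortone and Velichkov [10]. They treat, in all dimensions and up to a singular set of codimension five, the Poisson equation with an affine integral cost whose weight is comparable to $f$. The survey [25] identifies this comparability as the main obstacle to more general costs. In these theories the estimates come from the cost functional and depend on it. We know of no earlier estimate that is independent of it. Ours rests on a feature of the setting of [5]: the cost sees the state only on a set that belongs to every admissible shape.

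Since $(P_\Omega)$ need not have a solution, we work with its relaxation. For $f\ge\beta(0)$ we write it in terms of subsolutions, as Chipot and Dal Maso do [14]. For $z\in H^1_0(D)$ put

$$\nu_z:=\Delta z+f-\beta(z)\in H^{-1}(D),\qquad \Omega_z:=\{z>0\}\cap G,$$

and let $\mathcal A:=\{z\in H_0^1(D): z\ge0,\ \nu_z\ge0\text{ in }D,\ \nu_z=0\text{ in }E\}$. The relaxed problem is

$$\min_{z\in\mathcal A}\ F(z|_E)+\alpha\,(|E|+|\Omega_z|).\tag{$P$}$$

In $(P)$ we allow any $F:L^2(E)\to\mathbb R\cup\{+\infty\}$, so state constraints on $E$ are included. We use only one property of a solution: it has the least volume among all elements of $\mathcal A$ with the same observation. Neither $F$ nor $\alpha$ appears in this property.

A formal computation indicates why this suffices. The adjoint state $p$ should have a sign in $G$ and satisfy $|\nabla y||\nabla p|=\alpha$ on $\partial\Omega$. Hopf's lemma in a ball $B_r(x)$ touching $\partial\Omega$ then gives $y(x)|p(x)|\le C\alpha r^2$, while the source gives $y(x)\ge cr^2$. So $|p|/\alpha$ is bounded, whichever cost produced $p$. The rigorous substitute for this computation is an exact penalization with a universal constant.

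Section 2 contains the assumptions, the relaxation and the results we quote. Section 3 proves the exact penalization. In section 4 we derive uniform Lipschitz, density and boundary Harnack estimates. Section 5 identifies the blow-up limits and proves the main results.

## 2. Standing assumptions and preliminary results

The following two assumptions are in force throughout.

**Assumption 2.1** (The geometry). $D\subset\mathbb R^d$, $d\in\{2,3,4\}$, is a bounded $C^{1,1}$ domain, $E\Subset D$ is a Lipschitz domain, and $G=D\setminus\bar E$ is connected.

**Assumption 2.2** (The state equation). $\beta:\mathbb R\to\mathbb R$ is non-decreasing and locally Lipschitz, and $f\in L^\infty(D)\cap C^{0,\gamma}_{loc}(G)$ for some $\gamma\in(0,1)$. Moreover, $f\ge\beta(0)$ in $D$ and $f\ge\beta(0)+f_0$ in $G$ for some $f_0>0$.

The reversed inequalities are covered by passing to $-y$. The strict inequality in $G$ is then the one required in [5, Thm. 2.15]. We normalize $\beta(0)=0$. By comparison, all states and all $z\in\mathcal A$ satisfy $0\le z\le y_D\le M$. We may thus assume that $\beta$ has a global Lipschitz constant $L$.

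Sobolev functions are quasi-continuous and extended by zero. For a quasi-open set $O$, the space $H^1_0(O)$ consists of the $H^1$ functions that vanish quasi-everywhere (q.e.) outside $O$. An equation or inequality holds *in $O$* if it holds for test functions from this space. Suprema are essential suprema, and $(u)_B$ is the mean of $u$ over $B$. If $u\ge0$ and $\Delta u\ge-N$ in $B_{2r}$, then for $\eta\in C_c^\infty(B_{2r})$

$$\sup_{B_r}u\le C(u)_{B_{2r}}+CNr^2,\qquad \int|\nabla(\eta u)|^2\le\int u^2|\nabla\eta|^2+N\int\eta^2u .\tag{2.1}$$

**Lemma 2.3** (Gluing). *Let $U$ be open and $O$ quasi-open.*

*(i) If $v\in H^1_{loc}(U)$, $v\le0$ q.e. in $U\setminus O$, and $-\Delta v\le g\in L^2_{loc}(U)$ in $O\cap U$, then $-\Delta v^+\le g\chi_{\{v>0\}}$ in $U$.*

*(ii) Let $U\subset D$, $\sigma\in H^{-1}(D)$ and $z,\tilde z\in H^1_0(D)$, with $\tilde z-z\in H^1_0(O)$ and $\tilde z\ge z$ in $U$. If $\nu_z+\sigma\ge0$ in $U$ and $\nu_{\tilde z}+\sigma=0$ in $O\cap U$, then $\nu_{\tilde z}+\sigma\ge0$ in $U$.*

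*Proof.* Let $0\le\eta\in C_c^\infty(U)$ and $\theta_\varepsilon:=\min\{v^+/\varepsilon,1\}$. For (i), test with $\eta\theta_\varepsilon$, drop the term $\int\eta\nabla v\cdot\nabla\theta_\varepsilon\ge0$, and let $\varepsilon\searrow0$. For (ii), take $v=\tilde z-z$. Dropping the same term gives

$$\langle\nu_{\tilde z}+\sigma,\eta\rangle=\langle\nu_{\tilde z}+\sigma,\eta(1-\theta_\varepsilon)\rangle\ge\langle\nu_z+\sigma,\eta(1-\theta_\varepsilon)\rangle-\int(1-\theta_\varepsilon)(\nabla v\cdot\nabla\eta+Lv\eta).$$

The first term on the right is non-negative and the second tends to zero. ∎

In particular, $y_\Omega\in\mathcal A$ for $\Omega\in\mathcal O$, and $\Delta z\ge-\|f\|_\infty$ in $\mathbb R^d$ for $z\in\mathcal A$. The set $\mathcal A$ is bounded and weakly closed in $H^1_0(D)$, and $z\mapsto|\Omega_z|$ is lower semicontinuous by Fatou's lemma. So $(P)$ has a solution whenever $F$ is lower semicontinuous and finite somewhere on $\mathcal A$. Solutions of $(P)$ are always understood to have finite cost.

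**Proposition 2.4** (Relaxation). *Let $F:L^2(E)\to\mathbb R$ be continuous. Then $(P_\Omega)$ and $(P)$ have the same infimum. If $\Omega^\star$ solves $(P_\Omega)$, then $z=y_{\Omega^\star}$ solves $(P)$ and $\Omega_z=\Omega^\star\cap G$. Every minimizing sequence of $(P_\Omega)$ has a subsequence that converges in measure to $E\cup\Omega_z$ for a solution $z$ of $(P)$.*

*Proof.* Given $z\in\mathcal A$, we construct $\Omega_n\in\mathcal O$ with $y_{\Omega_n}\to z$ in $L^2(E)$ and $\limsup|\Omega_n|\le|E|+|\Omega_z|$. We use $\gamma$-convergence of capacitary measures, that is, strong convergence of the resolvents of $-\Delta+\mu$. It is compact, metrizable, local and order preserving. Every capacitary measure in a bounded open set is a $\gamma$-limit of open subsets [15, 7]. By compactness and uniqueness, the semilinear states converge along $\gamma$-convergent sequences.

Let $\mu$ equal $\nu_z/z$ on $\{z>0\}$, vanish on $E$, and be infinite on the subsets of $\{z=0\}\setminus E$ of positive capacity. Then $-\Delta z+\beta(z)+\mu z=f$.

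Push $\mu$ forward by the flow $T_t$ of a field in $C_c^\infty(D;\mathbb R^d)$ that points transversally out of $E$. The resulting measures $\mu_t$ $\gamma$-converge to $\mu$ as $t\searrow0$, and they vanish on the neighbourhood $T_t(E)$ of $\bar E$. Choose an open set $U\subset D$ that contains $T_t(E\cup\{z>0\})$ and exceeds it in measure by at most $t$. Approximate $\mu_t$ by open subsets of $U$.

Adding to these subsets a fixed open set $E'$ with $E\Subset E'\Subset T_t(E)$ does not change the limit, by locality and monotonicity. Finally, exhaust each set by smooth open sets containing $\bar E$, keep the component that contains $E$, and take a diagonal sequence.

This proves the equality of the infima and the claim on $\Omega^\star$; the identity $\Omega_z=\Omega^\star\cap G$ is the strong maximum principle. If $\Omega_n$ is minimizing, a subsequence of the states converges weakly and a.e. to a solution $z$ of $(P)$, and $|\Omega_n|\to|E|+|\Omega_z|$. Since $\chi_{E\cup\Omega_z}\le\liminf\chi_{\Omega_n}$, convergence in measure follows. ∎

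**Definition 2.5** (Minimal states). $\mathcal Y$ is the set of all $y\in\mathcal A$ such that $\nu_y=0$ in $\Omega_y$ and

$$|\Omega_y|\le|\Omega_z|\qquad\text{for all }z\in\mathcal A\text{ with }z=y\text{ in }E.$$

Its closure in $L^2(D)$ is denoted by $\overline{\mathcal Y}\subset\mathcal A$. These sets depend only on $D,E,\beta,f$.

**Lemma 2.6.** *If $z$ solves $(P)$ for some $F$ and some $\alpha>0$, there is $y\in\mathcal Y$ with $\Omega_y=\Omega_z$ up to a set of capacity zero.*

*Proof.* Let $y\in z+H_0^1(\Omega_z)$ solve the state equation in $\Omega_z$. Then $y\ge z$ by comparison, so $\Omega_y=\Omega_z$, and $y\in\mathcal A$ by Lemma 2.3(ii). Since $y=z$ in $E$, the optimality of $z$ gives $y\in\mathcal Y$. ∎

We conclude with the results that we quote. For $u_1,u_2\in H^1$ put

$$\Phi(s):=s^{-4}\prod_{i=1}^2\int_{B_s}|\nabla u_i|^2|x|^{2-d}\,dx.$$

**Theorem 2.7** (Monotonicity formulas). *Let $u_1,u_2\in H^1(B_{2R})$ be bounded and non-negative, with $u_1u_2=0$, and let $s<R$.*

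*(i) If $\Delta u_i\ge-N$, then $\Phi(s)$ is bounded in terms of $d$, $R$, $N$ and $\sup u_i$ [11, 26].*

*(ii) If $\Delta u_i\ge0$, then $\Phi(s)\le Cs^{-4}\prod_i\sup_{B_{2s}}u_i^2$, and $s\Phi'(s)\ge4\omega(s)\Phi(s)$ for a.e. $s$. Here $\omega(s)$ is the fraction of $\partial B_s$ on which $u_1=u_2=0$ [4, 18].*

The differential inequality in (ii) is that of [4], combined with the lower bound $2(1-m)$ from [18] for the characteristic exponent of a spherical set of relative measure $m$; compare [2]. Continuity of the $u_i$ is not needed, see [26].

**Theorem 2.8** (The Bernoulli problem).

*(i) Let $d\le4$ and $k>0$. Suppose $u\ge0$ minimizes $k\int|\nabla u|^2+|\{u>0\}|$ in every ball of $\mathbb R^d$ and $0\in\partial\{u>0\}$. Then $u=k^{-1/2}(x\cdot\mathbf n)^+$ for a unit vector $\mathbf n$ [3, 27, 12, 20].*

*(ii) For $\gamma_0\in(0,1)$ there are $\bar\varepsilon,\gamma_1>0$ with the following property. Let $u\geq 0$ be a viscosity solution in $B_1$ of $\Delta u=g$ in $\{u>0\}$ and $|\nabla u|=Q$ on $\partial\{u>0\}\ni0$, with $g$ continuous and $Q(0)=1$. Suppose $\|g\|_\infty+[Q]_{C^{0,\gamma_0}}\le\bar\varepsilon$ and $(x_d-\bar\varepsilon)^+\le u\le(x_d+\bar\varepsilon)^+$. Then $\partial\{u>0\}\cap B_{1/2}$ is a $C^{1,\gamma_1}$ graph, with norm bounded in terms of $d$ and $\gamma_0$ [16, Thm. 1.1 and its proof].*

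*(iii) Let $\Omega\cap B_1$ be a $C^{1,\gamma}$ epigraph with $0\in\partial\Omega$. Let $H>0$ be harmonic there, normalized at an interior point, and let $H$ and $v$ vanish on $\partial\Omega\cap B_1$. Then $\|v/H\|_{C^{1,\gamma}(\Omega\cap B_{1/2})}\le C(\|v\|_\infty+\|\Delta v\|_{C^{0,\gamma}})$ [17, Thm. 2.4].*

## 3. Exact penalization with a universal constant

Fix smooth open sets $E\Subset E_1\Subset E_2\Subset D$ such that $D\setminus\bar E_1$ and $D\setminus\bar E_2$ are connected, and put

$$X:=\mathbb R^d\setminus\bar E_2 .$$

Since $G$ is connected, we can arrange that $X$ contains any given compact subset of $G$. From now on, the constants $c,C,r_0>0$ depend on $D,E,\beta,f,E_1,E_2$ and on the compact sets named in the statements. Unless we say otherwise, *they do not depend on the element of $\overline{\mathcal Y}$ under consideration.*

For small $\rho_0>0$, the set $\Gamma^*:=\{x\in D\setminus E_1:\operatorname{dist}(x,\partial D)\ge\rho_0\}$ is the closure of a Lipschitz domain and contains $\partial E_1$. By the interior ball property of $D$, the set $U^*:=\Gamma^*+B_{\rho_0}$ satisfies $D\setminus E_1\subset U^*\subset G$.

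Given $x\in\partial E_1$ and $t>0$, let $\Gamma_t$ be the closed ball about $x$ of radius $(t-\rho_0)^+$ in the intrinsic metric of $\Gamma^*$. Put

$$\rho_t:=\min\{t,\rho_0\},\qquad U_t:=\Gamma_t+B_{\rho_t}.$$

Then $U_t=B_t(x)$ for small $t$, $U_t=U^*$ for large $t$, and $\operatorname{diam}U_t\le C\rho_t$. The map $t\mapsto\chi_{U_t}$ is continuous in $L^1$, because positive level sets of distance functions are null sets.

The next lemma shows that a violation of the inequality $\nu_z\ge0$ can be repaired by adding a proportional amount of volume.

**Lemma 3.1** (Repairing a defect). *There is $c_1>0$ with the following property. Let $0\le z\in H^1_0(D)$, and let $\sigma\in H^{-1}(D)$ be a finite non-negative measure with $\nu_z+\sigma\ge0$. Let $x\in\partial E_1$ and $t>0$, and write $U=U_t$, $\rho=\rho_t$, $B=B_{\rho/8}(x)$. If*

$$\sigma(B)\le c_1|U\cap\{z=0\}|,$$

*then there is $\tilde z\in z+H^1_0(U)$ with $\tilde z\ge0$ and $\nu_{\tilde z}+\sigma|_{D\setminus B}\ge0$.*

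*Proof.* Let $\hat z,\tilde z\in z+H_0^1(U)$ solve the state equation in $U$ with right-hand sides $f+\sigma$ and $f+\sigma|_{D\setminus B}$, respectively. By comparison, $\hat z\ge\tilde z\ge0$ and $e:=\hat z-z\ge0$. Hence

$$-\Delta e+Le\ge0\quad\text{in }U.\tag{3.1}$$

Put $Z:=U\cap\{z=0\}$, $\kappa:=f_0/(2d+L\rho_0^2)$, and

$$b:=\kappa\big(\rho^2-\operatorname{dist}(\cdot,\Gamma_t)^2\big)^+\in H^1_0(U).$$

In $U$ the function $b$ is a supremum of paraboloids, and

$$-\Delta b\le2d\kappa,\qquad|\nabla b|^2+4\kappa b=4\kappa^2\rho^2.\tag{3.2}$$

Thus $-\Delta b+\beta(b)\le f_0$, which gives $\hat z\ge b$.

(I) *The volume of $Z$ is controlled by $e$.* The function $u:=\min\{e,b\}$ equals $b$ on $Z$. It satisfies $|\nabla u|^2=\nabla b\cdot\nabla u-\nabla e\cdot\nabla(b-u)$ a.e. By (3.1) and (3.2),

$$\int|\nabla u|^2\le2d\kappa\int u+L\int e(b-u)\le f_0\int e .$$

Integrating the identity in (3.2) over $Z$, we obtain $\rho^2|Z|\le C\int_Ue$.

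(II) *A pointwise lower bound.* Test (3.1) with $b^2$ and use $\nabla e\cdot\nabla b^2=2\nabla b\cdot\nabla(eb)-2e|\nabla b|^2$. By (3.2),

$$8\kappa^2\rho^2\int e\le\int eb\,(4d\kappa+8\kappa+Lb)\le C\int eb .$$

The part of the last integral where $b\le c\rho^2$ can be absorbed on the left. Hence $\int_Ue\le C\int_{U'}e$, where $U':=\{\operatorname{dist}(\cdot,\Gamma_t)\le(1-c)\rho\}\supset B_{\rho/2}(x)$.

The set $U'$ is connected, has diameter at most $C\rho$, and has distance at least $c\rho$ from $\partial U$. We apply the weak Harnack inequality [19, Thm. 8.18] to (3.1) along chains of boundedly many balls. Together with (I), this gives

$$e\ge c\rho^{-d}\int_{U'}e\ge c\rho^{2-d}|Z|\quad\text{in }B_{\rho/2}(x).$$

(III) *Conclusion.* The difference $\hat z-\tilde z$ is at most the Green potential of $\sigma|_B$ in $U$. So $\hat z-\tilde z\le C\rho^{2-d}\sigma(B)$ outside $B_{\rho/4}(x)$. If $c_1$ is small, we get $\tilde z\ge z$ in $B_{\rho/2}(x)\setminus B_{\rho/4}(x)$.

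Outside $\bar B$, the function $z$ is a subsolution of the equation for $\tilde z$. By comparison, $\tilde z\ge z$ in all of $D\setminus\bar B_{\rho/4}(x)$, and Lemma 2.3(ii) yields $\nu_{\tilde z}+\sigma|_{D\setminus B}\ge0$ there. In $U$ this distribution vanishes. ∎

**Proposition 3.2** (Exact penalization). *Let $y\in\mathcal Y$ and $0\le z\in H^1_0(D)$ with $z=y$ in $E_1$. Let $\sigma\in H^{-1}(D)$ be a non-negative measure carried by $\partial E_1$, with $\nu_z+\sigma\ge0$. Then*

$$|\Omega_y|\le|\Omega_z|+\tfrac2{c_1}\,\sigma(D).$$

*Proof.* Minimize $|\Omega_{z'}|+\frac2{c_1}\sigma'(D)$ over all pairs $(z',\sigma')$ with

$$0\le z'\in H^1_0(D),\qquad z'=y\ \text{ a.e. outside }U^*,\qquad0\le\sigma'\le\sigma,\qquad\nu_{z'}+\sigma'\ge0.$$

Testing the last inequality with $z'$ bounds $z'$ in $H^1_0(D)$, so a minimizer exists. It suffices to prove the assertion for this minimizer, which we again call $(z,\sigma)$. If $\sigma=0$, then $z\in\mathcal A$ and Definition 2.5 applies.

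Otherwise $\sigma$ is a non-zero singular measure, so it has infinite Lebesgue density at some $x\in\partial E_1$. Put $s(t):=\sigma(B_{\rho_t/8}(x))$ and $m(t):=c_1|U_t\cap\{z=0\}|$. Then $s$ is positive and non-decreasing, $m$ is continuous, and $s>m$ for small $t$.

Suppose $s\le m$ somewhere. At the infimum of all such $t$ we have $s(t)=m(t)$. Lemma 3.1 then produces an admissible pair whose value is lower by at least $s(t)/c_1$, a contradiction.

Hence $s>m$ for all $t$, and so $|U^*\cap\{z=0\}|\le\sigma(D)/c_1$. Since $y=z$ outside $U^*$, we have $|\Omega_y|\le|\Omega_z|+|U^*\cap\{z=0\}|$, and the assertion follows. ∎

For $y\in\mathcal Y$ write $\Omega:=\Omega_y$ and $O:=\Omega\setminus\bar E_1$. A *competitor* is a quasi-open set $O'\subset D\setminus\bar E_1$ that coincides with $O$ in a neighbourhood of $\bar E_2$. Fix $\xi\in C_c^\infty(E_2;[0,1])$ with $\xi=1$ near $\bar E_1$. The *state of $O'$* is the solution $z\in\xi y+H^1_0(O')$ of the state equation in $O'$. It satisfies $0\le z\le M$ and $z=y$ in $E_1$.

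**Corollary 3.3.** *There is $\Lambda>0$ such that, for every $y\in\mathcal Y$ and every competitor $O'$ with state $z$,*

$$|O'|-|O|\ge\int\psi\,(z-y),\qquad\text{where }\psi:=\Lambda\chi_{E_2\cap\{z<y\}}.\tag{3.3}$$

*Proof.* Let $e:=z-y$ and write $\beta(z)-\beta(y)=\zeta e$ with $0\le\zeta\le L$. Lemma 2.3(i) gives $\Delta e^\pm\ge\zeta e^\pm$ in $E_2$. Hence $\nu_z=\nu_y+\Delta e-\zeta e\ge-\Delta e^-$ in $E_2$.

We also have $\nu_z=\nu_y\ge0$ in $E_1$, and $\nu_z\ge0$ in $D\setminus\bar E_1$ by Lemma 2.3(i). So Proposition 3.2 applies with $\sigma:=(\Delta e^-)|_{\partial E_1}$. It remains to note that $\sigma(D)\le\int e^-\Delta\xi\le C\int_{E_2}e^-$ and $|O|-|O'|\le|\Omega_y|-|\Omega_z|$. ∎

The difference quotient $\zeta$ removes the non-smoothness without any approximation. Put

$$a(u,v):=\int\nabla u\cdot\nabla v+\zeta uv,\qquad g:=f-\beta(y)+\zeta y .$$

Then $|g|\le C$, and $y$ and $z$ solve the same linear equation $-\Delta u+\zeta u=g$, in $O$ and $O'$ respectively.

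For any $0\le\zeta\le L$ and $0\le\psi\le\Lambda\chi_{E_2}$, the solution of

$$h\in H^1_0(O),\qquad-\Delta h+\zeta h=\psi\ \text{ in }O\tag{3.4}$$

is non-negative and bounded by a constant. Hence $-\Delta h+Lh\le C$ in $O$, whereas $-\Delta y+Ly\ge f_0$ there. By comparison and the energy estimate,

$$0\le h\le C_0y,\qquad\|h\|_{H^1}\le C_0.\tag{3.5}$$

## 4. Uniform growth estimates for minimal states

### 4.1. Removing material

**Lemma 4.1.** *Let $y\in\mathcal Y$, let $O_1\supset O$ be a competitor, and let $\phi\in H^1(\mathbb R^d;[0,1])$ have compact support in $X$. Let $\psi,\zeta,g$ be the functions associated with $O':=O_1\cap\{\phi<1\}$. Let $y_1\in y+H^1_0(O_1)$ and $h_1\in H^1_0(O_1)$ solve $-\Delta y_1+\zeta y_1=g$ and $-\Delta h_1+\zeta h_1=\psi$ in $O_1$. Then $y\le y_1\le C$, $0\le h_1\le C$, and*

$$|O'|-|O|\ge\int h_1\,d\nu_y-\Big(\int h_1^2|\nabla\phi|^2\Big)^{1/2}\Big(\int y_1^2|\nabla\phi|^2+Cy_1\phi^2\Big)^{1/2}.\tag{4.1}$$

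*Proof.* On $H_0^1(O_1)$ we have $a(y_1-y,\cdot)=\nu_y$. The bounds follow from the maximum principle, and $\int\psi(y_1-y)=\int h_1\,d\nu_y$.

Let $z$ be the state of $O'$. The function $e:=y_1-z\in H^1_0(O_1)$ is $a$-orthogonal to $H^1_0(O')$, and this space contains $e-\phi y_1$ and $h_1-\phi h_1$. Therefore

$$\int\psi e=a(\phi h_1,e)\le a(\phi h_1,\phi h_1)^{1/2}\,a(\phi y_1,\phi y_1)^{1/2}.$$

Now use (3.3) and the identity $a(\phi v,\phi v)=a(v,\phi^2v)+\int v^2|\nabla\phi|^2$. ∎

Taking $O_1=O$, using (3.5) and truncating $\phi$, we obtain

$$|\{y>0,\ \phi\ge1\}|\le C\int y^2|\nabla\phi|^2+y\phi^2\tag{4.2}$$

for all $\phi\in H^1(\mathbb R^d)$ with compact support in $X$. By Fatou's lemma and dominated convergence, (4.2) holds for all $y\in\overline{\mathcal Y}$.

A *piece* of $y\in\overline{\mathcal Y}$ is a function $u=y\chi_Z$, with $Z$ measurable, that belongs to $H^1_{loc}(X)$. In particular $y$ is a piece of itself. Testing $\Delta y\ge-\|f\|_\infty$ with $\eta\min\{u/\varepsilon,1\}$ shows that every piece satisfies $\Delta u\ge-\|f\|_\infty$ in $X$.

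**Lemma 4.2** (Non-degeneracy). *Let $u$ be a piece of $y\in\overline{\mathcal Y}$, and let $B_{4r}\Subset X$ with $r\le r_0$. If $u\not\equiv0$ in $B_r$, then $\sup_{B_{2r}}u\ge cr$ and $(u)_{B_{4r}}\ge cr$.*

*Proof.* Let $x\in B_r$ be a Lebesgue point with $u(x)>0$, and put $S(s):=s^{-1}\sup_{B_s(x)}u$. Apply (4.2) to $\phi=\eta\min\{u/\varepsilon,1\}$, where $\eta$ is a cut-off function for $B_{s/2}(x)\subset B_s(x)$. Since $\int_{\{0<u<\varepsilon\}}\eta^2|\nabla u|^2\to0$, we get

$$|\{u>0\}\cap B_{s/2}(x)|\le Cs^d\big(S(s)^2+sS(s)\big).$$

By (2.1), $S(s/4)\le C\big(S(s)^3+sS(s)^2+s\big)$. For suitable $c$ and $r_0$, the inequality $S(r)\le c$ would thus imply $S(4^{-j}r)\le c$ for all $j$, which contradicts $u(x)>0$. This gives the first bound, and (2.1) gives the second. ∎

**Lemma 4.3** (Comparison with the state). *There is $\varepsilon_0>0$ with the following property. Let $y\in\mathcal Y$ and $B_{2r}\Subset X$. Let $0\le v\in H^1(B_{2r})$ vanish q.e. outside $\Omega$ and satisfy $\Delta v\ge-N$, where $r(N+LM)\le1$. If $v\le\varepsilon_0r$ in $B_{2r}$, then $v\le y$ in $B_r$.*

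*Proof.* Let $0\le b\in H^1_0(\Omega)$ be bounded and compactly supported in $X$. Testing the state equation with $b^2/(y+\varepsilon)$ gives

$$\int(y+\varepsilon)^2\Big|\nabla\frac b{y+\varepsilon}\Big|^2+f_0\int\frac{b^2}{y+\varepsilon}\le\int|\nabla b|^2+Lb^2 .$$

We apply (4.2) to $\phi=2b/(y+\varepsilon)$, let $\varepsilon\searrow0$, and use Poincaré's inequality in $D$. The result is

$$|\{0<y\le b\}|\le C\int|\nabla b|^2.\tag{4.3}$$

We run De Giorgi's iteration, with (4.3) in place of Chebyshev's inequality. Since (4.3) is invariant under the scaling $u\mapsto u(r\,\cdot)/r$, we may take $r=1$. By Lemma 2.3(i), the functions $v_j:=(v-(1-2^{-j})y)^+$ then satisfy $\Delta v_j\ge-1$.

Let $B^j:=B_{1+2^{-j}}$, let $\eta_j$ be a cut-off function for $B^{j+1}\subset B^j$, and put

$$I_j:=\int|\nabla(\eta_jv_j)|^2,\qquad A_j:=|B^j\cap\{v_j>0\}|.$$

Inequality (4.3) with $b=2^{j+1}\eta_jv_j$ gives $A_{j+1}\le C4^jI_j$. By (2.1), Hölder's inequality and $H^1_0\subset L^4$,

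$$I_{j+1}\le C4^jI_jA_{j+1}^{1/2}+CI_j^{1/2}A_{j+1}^{3/4}\le C8^j\big(I_j^{3/2}+I_j^{5/4}\big).$$

As $I_0\le C\varepsilon_0$, we have $I_j\to0$ and $A_j\to0$ if $\varepsilon_0$ is small. ∎

### 4.2. Different pieces do not touch

Our use of the monotonicity formulas is modelled on [2, 8].

**Lemma 4.4.** *Let $R_n\to\infty$, and let $u_{1,n},u_{2,n}\in H^1(B_{R_n})$ be non-negative with $u_{1,n}u_{2,n}=0$ and $\Delta u_{i,n}\ge-o(1)$. Suppose $cs\le\sup_{B_s}u_{i,n}\le Cs$ for $1\le s\le R_n$. Then, along a subsequence,*

$$\lim_{s\to\infty}\limsup_{n\to\infty}\ s^{-d}\,|B_s\cap\{u_{1,n}+u_{2,n}=0\}|=0.$$

*Proof.* By (2.1), a subsequence converges a.e. and weakly in $H^1_{loc}$ to subharmonic functions $u_1,u_2$ with $u_1u_2=0$. They are unbounded and grow at most linearly. So $\Phi$ is bounded, and it is positive for large $s$. Theorem 2.7(ii) gives $\int^\infty\omega(s)\,ds/s<\infty$. Thus $\{u_1+u_2=0\}$ has density zero at infinity, and Fatou's lemma concludes the proof. ∎

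**Lemma 4.5** (Exchanging a crack for a ball). *For $A\ge1$ there is $\tau(A)>0$ with the following property. If $y\in\overline{\mathcal Y}$, $B_{2s}\subset G$, $y\le As$ in $B_{2s}$, and $\nu_y(B_{s/2})\ge s^{d-1}/A$, then $|B_s\cap\{y=0\}|\ge\tau s^d$.*

*Proof.* Let $y_j\to y$ with $y_j\in\mathcal Y$. For large $j$ we have $y_j\le CAs$ in $B_s$ by (2.1), and $\nu_{y_j}(B_{s/2})\ge s^{d-1}/(2A)$. The conclusion passes to the limit by Fatou's lemma. So we may assume that $y\in\mathcal Y$ satisfies these two inequalities.

Let $\hat y\in y+H^1_0(B_s)$ solve the state equation in $B_s$, so that $\hat y\le CAs$ there. The function $e:=\hat y-y\ge0$ satisfies $-\Delta e+Le\ge\nu_y$ in $B_s$. Testing with a cut-off function and using the weak Harnack inequality, we get $e\ge cs/A$ in $B_{3s/4}$.

Let $z$ vanish on $B_{\kappa s}$, equal $y$ outside $B_s$, and solve the state equation in between. Then $\hat y-z$ is at most $CAs$ times the capacitary potential of $B_{\kappa s}$ in $B_s$. For small $\kappa=\kappa(A)$ it follows that $z\ge y$ in $B_{3s/4}\setminus B_{s/2}$. By comparison, $z\ge y$ everywhere outside $B_{s/2}$.

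Lemma 2.3 now gives $z\in\mathcal A$, and Definition 2.5 gives $|B_s\cap\{y=0\}|\ge|B_{\kappa s}|$. ∎

**Lemma 4.6.** *For $y\in\overline{\mathcal Y}$ and compact $K\subset X$ there is $r_1=r_1(y,K)>0$ such that, for every piece $u$ of $y$ and every $x\in K$, one of the functions $u$ and $y-u$ vanishes in $B_{r_1}(x)$.*

*Proof.* Otherwise there are $x_n\in K$, $r_n\to0$, and pieces $u_{1,n}$ and $u_{2,n}=y-u_{1,n}$ that are both non-trivial in $B_{r_n}(x_n)$. All balls below are centred at $x_n$. Since $u_{1,n}u_{2,n}=0$, Poincaré's inequality and Theorem 2.7(i) give

$$(u_{1,n})_{B_s}(u_{2,n})_{B_s}=-\Big(\prod_{i=1}^2\big(u_{i,n}-(u_{i,n})_{B_s}\big)\Big)_{B_s}\le Cs^2\Phi(s)^{1/2}\le Cs^2 .$$

Together with Lemma 4.2 and (2.1), this yields

$$cs\le\sup_{B_s}u_{i,n}\le Cs\qquad\text{for }2r_n\le s\le r_0 .$$

We rescale by $2r_n$ and apply Lemma 4.4. Along a subsequence there are $s_n\to0$ with $s_n/r_n\to\infty$ and $|B_{4s_n}\cap\{y=0\}|=o(s_n^d)$. Since $y=0$ outside the $C^{1,1}$ domain $D$, this forces $B_{2s_n}\subset G$ for large $n$. By Lemma 4.5, $\nu_y(B_{s_n/2})=o(s_n^{d-1})$.

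Along a further subsequence, the functions $u_{i,n}(x_n+s_n\cdot)/s_n$ converge weakly in $H^1(B_{1/2})$ to non-trivial limits $u_1,u_2\geq 0$ with $u_1u_2=0$. Their sum is harmonic, hence positive. Then $u_1/(u_1+u_2)$ is a non-constant $H^1_{loc}$ function with values in $\{0,1\}$, which is impossible. ∎

### 4.3. Adding material

Inequality (3.3) gives no reward for enlarging a shape. We create one by combining the enlargement with a removal of material elsewhere.

**Proposition 4.7.** *Let $K\subset D\cap X$ be compact, $y\in\mathcal Y$, and $B\subset K$ a ball of radius $r$. The solution $e\in H^1_0(B)$ of $-\Delta e=\nu_y$ in $B$ satisfies*

$$\int|\nabla e|^2\le C\big(|B\setminus\Omega|+r^{d+2}\big).$$

*Proof.* Suppose there are $y_n\in\mathcal Y$ and balls $B_n\subset K$ of radius $r_n$ with

$$m_n:=\int|\nabla e_n|^2>n^2\big(|B_n\setminus\Omega_n|+r_n^{d+2}\big).\tag{4.4}$$

In this proof the constants may depend on the sequence, but not on $n$. Since $m_n\le C$, we may assume that $B_n$ shrinks to a point $x_0$ and that $y_n\to y\in\overline{\mathcal Y}$ a.e. For large $n$ we have $y_n\not\equiv0$ in $B_n$, since otherwise $m_n\le Cr_n^{d+2}$. By Lemma 4.2, $x_0\in S:=\operatorname{supp}y$.

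(I) *Where to remove material.* Join $x_0$ to a point outside $\bar D$ by a path in $X$. Let $\Pi$ be its maximal initial part contained in $S$, and let $x_1\in\partial S$ be the end point of $\Pi$. Take $r_1$ from Lemma 4.6 for the compact set $\Pi$.

Since punctured balls are connected, $\partial S$ has no isolated points. So there is a small ball $B^*$, centred on $\partial S$, with

$$16B^*\Subset\big(B_{r_1}(x_1)\cap X\big)\setminus\{x_0\}.$$

For large $n$ we have $|B^*\cap\{y_n>c\}|\ge c$. By Lemma 4.2, also $|B^*\cap\{y_n=0\}|\ge c$.

Put $t_n:=m_n/n\to0$, let $\eta$ be a cut-off function for $B^*\subset2B^*$, and set

$$\phi_n:=\eta\min\{1,(2-y_n/t_n)^+\}.$$

Testing the state equation with $\eta^2\min\{y_n,2t_n\}$ gives $\int_{\{y_n<2t_n\}}\eta^2|\nabla y_n|^2\le Ct_n$. The $L^1$ Poincaré inequality gives $\int_{B^*}|\nabla\min\{y_n,t_n\}|\ge ct_n$. With the Cauchy–Schwarz inequality, we conclude that

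$$\int y_n^2|\nabla\phi_n|^2+y_n\phi_n^2\le Ct_n,\qquad|B^*\cap\{0<y_n\le t_n\}|\ge ct_n.\tag{4.5}$$

(II) *The comparison.* Apply Lemma 4.1 with $O_1=O_n\cup B_n$ and $\phi=\phi_n$, and call the resulting functions $y_{1,n}$ and $h_n$. Lemma 4.3, applied to small multiples of them, gives $y_{1,n},h_n\le Cy_n$ in $8B^*$. Put

$$\lambda_n:=\inf_{\Omega_n\cap2B_n}\frac{h_n}{y_n},\qquad\kappa_n:=\sup_{\Omega_n\cap2B^*}\frac{h_n}{y_n}\le C.$$

Let $w_n\in H^1_0(B_n)$ solve $-\Delta w_n=1$ in $B_n$. The function $y_n+e_n$ and its Laplacian are bounded in $B_n$. So $y_n+e_n-Cw_n$ is a subsolution for $-\Delta+\zeta$ there, and $h_n\ge\lambda_n(y_n+e_n-Cw_n)$ by comparison. Since $\int e_n\le Cr_n^{1+d/2}m_n^{1/2}\le Cm_n/n$, for large $n$ we get

$$\int h_n\,d\nu_{y_n}\ge\lambda_n\Big(m_n-C\int e_n\Big)\ge\tfrac12\lambda_nm_n .$$

Inserting this, (4.4) and (4.5) into (4.1), and dividing by $m_n$, gives

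$$\frac1{n^2}-\frac cn\ge\frac{\lambda_n}2-\frac{C\kappa_n}n .$$

Therefore $\lambda_n\to0$ and $\liminf\kappa_n>0$.

(III) *Propagation of smallness.* We may assume $h_n\to h$ weakly in $H^1_0(D)$ and a.e. By Lemma 2.3(i), the functions $v_{n,\varepsilon}:=(y_n-h_n/\varepsilon)^+$ satisfy $\Delta v_{n,\varepsilon}\ge-\|f\|_\infty-LM$ in $X$. By (2.1) they are bounded in $H^1_{loc}(X)$, uniformly in $n$ and $\varepsilon$. Letting $n\to\infty$ and then $\varepsilon\searrow0$ shows that $u:=y\chi_{\{h=0\}}$ is a piece of $y$.

Once $\lambda_n<\varepsilon/2$, we have $2v_{n,\varepsilon}>y_n$ on a subset of $2B_n$ of positive measure. Lemma 4.3 and (2.1) give $(v_{n,\varepsilon})_{B_{4s}(x_0)}\ge cs$ for each small $s$ and all large $n$, with $c$ independent of $\varepsilon$. Hence $x_0\in\operatorname{supp}u$.

The connected set $\Pi$ is covered by the supports of $u$ and $y-u$. By Lemma 4.6 it lies in $\operatorname{supp}u$, and $y=u$ in $B_{r_1}(x_1)$. As $h\le Cy$ in $8B^*$, we conclude that $h=0$ in $8B^*$.

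The $h_n$ are subharmonic in $X$, so they tend to zero uniformly in $4B^*$. Lemma 4.3, applied to $h_n/\varepsilon$, gives $\kappa_n\to0$. This contradicts (II). ∎

**Corollary 4.8.** *Let $K\subset D\cap X$ be compact. Every $y\in\mathcal Y$ is continuous in $D\cap X$, with $|\nabla y|\le C$ in $K$. For $x\in\partial\Omega\cap K$ and $r\le r_0$, the set $\Omega\cap B_r(x)$ contains a ball of radius $cr$, and*

$$|B_r(x)\setminus\Omega|\ge cr^d.\tag{4.6}$$

*Proof.* We argue as in [6, 3]. Testing $-\Delta e=\nu_y$ with a cut-off function, we infer from Proposition 4.7 that $|\Delta y|(B_r)\le Cr^{d-1}$ for small balls near $K$. Hence the spherical means of $y$ are Lipschitz functions of the radius, with a uniform constant. It follows that $y$ is continuous and, by (2.1), that $\sup_{B_r(x)}y\le Cr$ whenever $y(x)=0$. Interior gradient estimates in $\Omega$ give $|\nabla y|\le C$. Together with Lemma 4.2, this provides the interior ball.

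For $x\in\partial\Omega\cap K$, take $e$ from Proposition 4.7 in $B_r(x)$. The function $y+e\ge y$ has bounded Laplacian there. Harnack's inequality and Lemma 4.2 give $y+e\ge cr$ in $B_{r/2}(x)$. By the Lipschitz bound, $e\ge cr/2$ in a ball $B_{c'r}(x)$. Thus $\int|\nabla e|^2\ge cr^d$ by Poincaré's inequality, and (4.6) follows. ∎

The next lemma is a boundary Harnack principle with right-hand side. For harmonic functions on such domains, see [2, 22].

**Lemma 4.9.** *Let $K\subset D\cap X$ be compact. There is $\gamma_0\in(0,1)$ with the following property. Let $y\in\mathcal Y$, and let $h$ satisfy (3.5) and $|\Delta h|\le Lh$ in $\Omega\cap X$. Then $h/y$ has a limit $k_h(x)\in[0,C_0]$ at each $x\in\partial\Omega\cap K$, and $\|k_h\|_{C^{0,\gamma_0}(\partial\Omega\cap K)}\le C$. Moreover, $\tilde h:=h-k_h(x)y$ satisfies*

$$\sup_{B_r(x)}|\tilde h|\le Cr^{1+\gamma_0},\qquad\int_{B_r(x)}|\nabla\tilde h|^2\le Cr^{d+2\gamma_0}\qquad\text{for }r\le r_0.\tag{4.7}$$

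*Proof.* We claim that the following holds for some large $R$, independent of $y$ and $x$. If $r\le R^{-2}$, $v\in H^1(B_{Rr}(x))$, $0\le v\le y$, and $|\Delta v|\le1/(R^2r)$ in $\Omega\cap B_{Rr}(x)$, then $v/y$ oscillates by at most $3/4$ in $\Omega\cap B_r(x)$.

Suppose the oscillation is larger, and put $u_1:=(2y-4v)^+$ and $u_2:=(4v-2y)^+$. Each of them exceeds $y$ on an open subset of $B_r(x)$, and $\Delta u_i\ge-4/(R^2r)-C$. For large $R$, Lemma 4.3 and the Lipschitz bound give $cs\le\sup_{B_s(x)}u_i\le Cs$ for $2r\le s\le Rr$. Both functions vanish outside $\Omega$. If this happened for arbitrarily large $R$, then Lemma 4.4, after rescaling by $2r$, would contradict (4.6). The claim follows.

Let $\operatorname{osc}(r)$ be the oscillation of $h/y$ in $\Omega\cap B_r(x)$, and let $m$ be its infimum in $\Omega\cap B_{Rr}(x)$. The claim applies to $v=(h-my)/(\operatorname{osc}(Rr)+CR^2r)$ and gives

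$$\operatorname{osc}(r)\le\tfrac34\operatorname{osc}(Rr)+CR^2r .$$

Iteration yields $\operatorname{osc}(r)\le Cr^{\gamma_0}$. This proves the statements on $k_h$ and the first bound in (4.7). The second bound is (2.1) for $|\tilde h|$. ∎

## 5. Passage to the blow-up limit

Let $\partial_\circ\beta=[\beta_-,\beta_+]$ be the Clarke subdifferential of $\beta$. For a vector field $V$, put $A_V:=(\operatorname{div}V)I-DV-DV^T$ and

$$\ell_V(h):=\int A_V\nabla y\cdot\nabla h+\beta(y)h\operatorname{div}V+fV\cdot\nabla h .$$

**Lemma 5.1** (A multiplier). *For each $y\in\mathcal Y$ there is $q\in H^1_0(O)$ that satisfies (3.5), $\Delta q\in q\,\partial_\circ\beta(y)$ in $\Omega\cap X$, and*

$$\ell_V(q)+\int_\Omega\operatorname{div}V=0\qquad\text{for all }V\in C_c^\infty(D\cap X;\mathbb R^d).\tag{5.1}$$

*Proof.* Let $\mathcal H$ be the set of all $h\in H^1_0(O)$ that satisfy (3.5) and $\beta_-(y)h\le\Delta h\le\beta_+(y)h$ in $\Omega\cap X$. It is convex and weakly compact.

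Fix $V$ and put $T_t:=\mathrm{id}+tV$ for small $t>0$. Let $z_t$ be the state of the competitor $T_t(O)$, and put $\hat z_t:=z_t\circ T_t\in y+H_0^1(O)$. Transforming the equation back to $O$ gives first $\|\hat z_t-y\|_{H^1}=O(t)$, and then

$$\int\nabla(\hat z_t-y)\cdot\nabla\phi+\zeta_t(\hat z_t-y)\phi=-t\,\ell_V(\phi)+o(t)\|\phi\|_{H^1}\qquad\text{for }\phi\in H^1_0(O).$$

Here $\zeta_t$ is the difference quotient of $\beta$ between $\hat z_t$ and $y$, taken to be $\beta_-(y)$ where they agree.

Let $h_t$ solve (3.4) with $\zeta_t$ and with the function $\psi$ associated with $T_t(O)$. Since $\hat z_t=z_t$ in $E_2$, inequality (3.3) becomes

$$\ell_V(h_t)+\int_\Omega\operatorname{div}V\ge-o(1).$$

Along a sequence $t\searrow0$ we have $\hat z_t\to y$ a.e., $h_t\rightharpoonup h$ and $\zeta_t\rightharpoonup^*\zeta$. By the definition of the Clarke subdifferential, $\beta_-(y)\le\liminf\zeta_t\le\limsup\zeta_t\le\beta_+(y)$ a.e. Hence $\zeta\in\partial_\circ\beta(y)$ and $h\in\mathcal H$.

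We have shown that $\max_{h\in\mathcal H}\ell_V(h)+\int_\Omega\operatorname{div}V\ge0$ for every $V$. The expression is affine and weakly continuous in $h$, and linear in $V$. By the minimax theorem, a single $q\in\mathcal H$ works for all $V$. Replacing $V$ by $-V$ gives (5.1). ∎

We fix such a $q$ for each $y\in\mathcal Y$.

**Proposition 5.2** (Blow-up limits). *Let $K\subset D\cap X$ be compact, $y_n\in\mathcal Y$, $x_n\in\partial\Omega_n\cap K$ and $r_n\to0$. Along a subsequence, $k_{q_n}(x_n)\to k>0$, and $u_n:=y_n(x_n+r_n\cdot)/r_n$ converges locally uniformly to $k^{-1/2}(x\cdot\mathbf n)^+$ for a unit vector $\mathbf n$.*

*Proof.* (I) *Compactness and stationarity.* By Corollary 4.8, a subsequence converges locally uniformly to a Lipschitz function $u$ that is harmonic in $\{u>0\}$. We may also assume $k_{q_n}(x_n)\to k\in[0,C_0]$. The convergence is strong in $H^1_{loc}$, because for $\eta\in C_c^\infty(\mathbb R^d)$

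$$\int\eta|\nabla u_n|^2=-\int u_n\nabla u_n\cdot\nabla\eta+o(1)\to-\int u\nabla u\cdot\nabla\eta=\int\eta|\nabla u|^2 .$$

The limit inherits Lemma 4.2 and (4.6) at all scales. In particular $0\in\partial\{u>0\}$, and $\partial\{u>0\}$ is porous and hence a null set. By Lemma 4.2, $u_n$ eventually vanishes on each compact subset of the interior of $\{u=0\}$. Thus $\chi_{\{u_n>0\}}\to\chi_{\{u>0\}}$ in $L^1_{loc}$.

For $V\in C_c^\infty(\mathbb R^d;\mathbb R^d)$, insert $r_nV((\cdot-x_n)/r_n)$ into (5.1) and divide by $r_n^d$. By (4.7), in the limit

$$k\,\mathcal D(V)+\mathcal M(V)=0,\qquad\mathcal D(V):=\int A_V\nabla u\cdot\nabla u,\quad\mathcal M(V):=\int_{\{u>0\}}\operatorname{div}V.\tag{5.2}$$

For $R>0$ choose a ball $B_{cR}(\bar x)\subset\{u>0\}\cap B_R$ and a cut-off function $\vartheta$ for $B_{cR/2}\subset B_{cR}$. The field $V_R(x):=\bar x\int_0^1\vartheta(x-\tau\bar x)\,d\tau$ is supported in $B_{2R}$, satisfies $|DV_R|\le C$, and has divergence $\vartheta-\vartheta(\cdot-\bar x)$. By (4.6),

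$$\mathcal M(V_R)=-\int_{\{u=0\}}\vartheta\le-cR^d.$$

Hence $k>0$ and $\mathcal D(V_R)\ge cR^d$.

(II) *A comparison inequality.* For $v\ge0$ with $v-u\in H^1_0(B_\rho)$, put

$$\delta_1(v):=\int_{B_\rho}|\nabla v|^2-|\nabla u|^2,\qquad\delta_0(v):=\int_{B_\rho}\chi_{\{v>0\}}-\chi_{\{u>0\}}.$$

We claim that

$$\delta_0(v)+C_0\,\delta_1(v)^+\ge0.\tag{5.3}$$

Let $\eta$ be a cut-off function for $B_\rho\subset B_{2\rho}$. Scale $\eta v+(1-\eta)u_n$ back to a function $\tilde y$, which equals $y_n$ outside $B_s:=B_s(x_n)$, where $s=2\rho r_n$. We drop the index $n$ and let the constants depend on $v$.

Let $z,\psi,a,g$ be associated with the competitor $O':=\{\tilde y>0\}\setminus\bar E_1$. Let $h$ solve (3.4), put $e:=z-y$, and let $\theta$ be a cut-off function for $B_{3s/2}\subset B_{2s}$.

For $\phi\in H^1_0(O')$ we have $(1-\theta)\phi\in H^1_0(O)$, and therefore

$$a(z-\tilde y,\phi)=\int g\theta\phi-a(\tilde y,\theta\phi).$$

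By (4.6), $\phi$ vanishes on a subset of $B_{Cs}\setminus B_s$ of measure at least $s^d$. Hence $\|\phi\|_{L^2(B_{2s})}\le Cs\|\nabla\phi\|_{L^2}$. The choice $\phi=z-\tilde y$ leads to

$$\|\nabla e\|_{L^2}+s^{-1}\|e\|_{L^2(B_{2s})}\le Cs^{d/2}.\tag{5.4}$$

Define

$$\mathcal W(w):=a(\theta w,e)-a(w,\theta e)=\int\nabla\theta\cdot(w\nabla e-e\nabla w).$$

Both $(1-\theta)e$ and $(1-\theta)h$ belong to $H^1_0(O\cap O')$. By (4.7) and (5.4),

$$\int\psi e=a(h,(1-\theta)e)-a(e,(1-\theta)h)=\mathcal W(h)=k_h(x_n)\,\mathcal W(y)+O(s^{d+\gamma_0}).$$

Let $\mathcal E(w):=a(w,w)-2\int gw$. Test the equation of $y$ with $\theta y$, that of $z$ with $\theta z$, and both with $(1-\theta)e$. This gives

$$\mathcal W(y)=\mathcal E(y)-\mathcal E(z)-\int g\theta e .$$

Since $z$ minimizes $\mathcal E$ in $\tilde y+H^1_0(O')$, we have $\mathcal E(z)\le\mathcal E(\tilde y)$. By (5.4) and the convergences in (I),

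$$\mathcal W(y)\ge-r_n^d\big(\delta_1(v)+o(1)\big),\qquad|O'|-|O|\le r_n^d\big(\delta_0(v)+o(1)\big).$$

As $0\le k_h\le C_0$, inequality (3.3) yields (5.3).

(III) *Minimality.* Following an idea of [1], we cancel the change of energy by a deformation. Given $v$, put

$$t:=-\delta_1(v)/\mathcal D(V_R)=O(R^{-d}),\qquad v_R:=v\circ(\mathrm{id}+tV_R)^{-1}.$$

A change of variables and (5.2) give, with errors of size $O(|t|+t^2R^d)=O(R^{-d})$,

$$\delta_1(v_R)=O(R^{-d}),\qquad\delta_0(v_R)=\delta_0(v)+k\,\delta_1(v)+O(R^{-d}).$$

We apply (5.3) to $v_R$ and let $R\to\infty$. This shows $\delta_0(v)+k\,\delta_1(v)\ge0$, and Theorem 2.8(i) identifies $u$. ∎

**Theorem 5.3** (Uniform regularity of minimal states). *Under Assumptions 2.1 and 2.2, let $K\subset G$ be compact. There are $r_K,C_K>0$, depending only on $K,D,E,\beta,f$, such that the following holds for every $y\in\mathcal Y$. The set $\Omega_y$ is open. For each $x\in\partial\Omega_y\cap K$, in suitable Cartesian coordinates centred at $x$,*

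$$\Omega_y\cap B_{r_K}=\{x_d>\Psi(x')\}\cap B_{r_K},\qquad\Psi(0)=0,\quad\nabla\Psi(0)=0,\quad\|\Psi\|_{C^{2,\gamma}}\le C_K.\tag{5.5}$$

*Proof.* Choose $E_2$ so that $D\cap X$ contains a compact neighbourhood $K'$ of $K$. Since $K$ is arbitrary, Corollary 4.8 shows that $\Omega_y$ is open.

(I) *The $C^{1,\gamma_1}$ bound.* By Proposition 5.2, $k_q\ge c$ on $\partial\Omega\cap K'$. By Lemma 4.9, $Q:=k_q^{-1/2}$ is bounded above, bounded below and Hölder continuous there, uniformly in $y$. We extend it to $K'$ with the same bounds.

Suppose $\phi\in C^2$ and $\phi^+$ touches $y$ from below at a point $x\in\partial\Omega$ in the interior of $K'$. A blow-up at $x$ gives $|\nabla\phi(x)|\le Q(x)$. Touching from above gives the reverse inequality. So $y$ is a viscosity solution of $\Delta y=\beta(y)-f$ in $\Omega$ with $|\nabla y|=Q$ on $\partial\Omega$.

Proposition 5.2 allows $y_n$ and $x_n$ to vary. Together with Lemma 4.2, it therefore shows by contradiction that $y(x+r\,\cdot)/(rQ(x))$ satisfies, after a rotation, the hypotheses of Theorem 2.8(ii) for all $y\in\mathcal Y$, $x\in\partial\Omega\cap K$ and $r\le r_0$. Thus $\Omega$ is a $C^{1,\gamma_1}$ epigraph near $x$, with uniform radius and norm.

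(II) *The $C^{2,\gamma}$ bound.* Put $\gamma':=\min\{\gamma,\gamma_1\}$. All the following estimates are uniform and hold in balls about $x$ of uniform size. The functions $y$ and $q$ have bounded Laplacians in $\Omega$, so they are $C^{1,\gamma'}$ up to $\partial\Omega$. There $k_q=|\nabla q|/|\nabla y|$, and the boundary condition reads

$$|\nabla y|\,|\nabla q|=1\quad\text{on }\partial\Omega.\tag{5.6}$$

Let $H$ be as in Theorem 2.8(iii). Then $y/H\in C^{1,\gamma'}$.

The function $\Delta q=\zeta q$ need not be Hölder continuous. Extend $\zeta$ by zero outside $\Omega$, and let $w$ solve $\Delta w=\zeta w$ in a ball about $x$, with boundary values $1$. Then $w\ge c$, $w\in C^{1,\gamma'}$, and

$$\Delta(q/w)=-2\nabla\log w\cdot\nabla(q/w)\in C^{0,\gamma'}(\bar\Omega).$$

By Theorem 2.8(iii), $q/H\in C^{1,\gamma'}$. Since $c\le|\nabla H|\le C$ by Hopf's lemma, (5.6) shows that $|\nabla H|^2=\big((y/H)(q/H)\big)^{-1}$ is of class $C^{1,\gamma'}$ on $\partial\Omega$.

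Now apply the partial hodograph transform [21], defining $v$ by $H(x',v(x',x_d))=x_d$. This $C^{1,\gamma'}$ function solves, in $\{x_d>0\}$, the uniformly elliptic Euler–Lagrange equation of $\int(1+|\nabla'v|^2)/\partial_dv$. Its conormal datum on $\{x_d=0\}$ is

$$\frac{1+|\nabla'v|^2}{(\partial_dv)^2}=|\nabla H|^2\in C^{1,\gamma'}.$$

Tangential difference quotients of $v$ thus solve linear conormal problems whose coefficients and data are bounded in $C^{0,\gamma'}$. Schauder's estimates bound $\Psi=v(\cdot,0)$ in $C^{2,\gamma'}$. The boundary is now uniformly $C^{1,\gamma}$, so this step can be repeated with $\gamma'=\gamma$. ∎

We can now transfer the estimate to the shape optimization problem.

**Theorem 5.4** (Cost-independent bounds for optimal shapes). *Under Assumptions 2.1 and 2.2, let $K\subset D\setminus\bar E$ be compact. There are $r_K,C_K,N_K$, depending only on $K,D,E,\beta,f$, with the following property. Let $\alpha>0$ be arbitrary, and let $\Omega$ be either*

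*(a) $\Omega^\star\cap G$, where $\Omega^\star$ is a global solution of $(P_\Omega)$ for a continuous $F:L^2(E)\to\mathbb R$, for instance the tracking cost with any $y_d\in L^2(E)$; or*

*(b) $\Omega_z$, where $z$ is a global solution of $(P)$ for an arbitrary $F:L^2(E)\to\mathbb R\cup\{+\infty\}$.*

*Then $\Omega$ is open, in case (b) after a modification on a set of capacity zero, and (5.5) holds at every point of $\partial\Omega\cap K$. In particular, the principal curvatures of $\partial\Omega$ in $K$ are at most $C_K$ in modulus. Moreover, at most $N_K$ components of $G\setminus\Omega$ meet $K$. In case (a), therefore, at most $N_K$ holes of $\Omega^\star$ meet $K$.*

*Proof.* By Proposition 2.4 and Lemma 2.6, $\Omega=\Omega_y$ for some $y\in\mathcal Y$. So Theorem 5.3 gives (5.5).

Apply that theorem also to a compact neighbourhood of $K$ in $G$. A component of $G\setminus\Omega$ that meets $K$ either contains a ball of fixed radius, or contains a point of $\partial\Omega$ in that neighbourhood. In the second case it contains a ball of fixed radius as well, by (5.5). The components are disjoint subsets of $D$, so their number is bounded. ∎

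By Proposition 2.4, case (b) covers the limits of all minimizing sequences of $(P_\Omega)$ for continuous $F$. The theorem thus also applies when $(P_\Omega)$ has no solution.

**Corollary 5.5** (Failure of recovery). *Let Assumptions 2.1 and 2.2 hold. Call a shape $\Omega^\dagger\in\mathcal O$ with $\bar E\subset\Omega^\dagger$ unreachable if there is $\delta>0$ such that*

$$|(\Omega^\dagger\cap G)\,\triangle\,\Omega|\ge\delta$$

*for all $\Omega$ as in Theorem 5.4, whatever $F$ and $\alpha>0$ are. The unreachable shapes are open and dense in $\{\Omega^\dagger\in\mathcal O:\bar E\subset\Omega^\dagger\}$ for the $C^2$ topology. They include every shape that has, for some compact $K\subset G$, a principal curvature of modulus larger than $C_K$ at an interior point of $K$.*

*Proof.* Openness is clear. Suppose optimal shapes $\Omega_n$ converge in measure to $\Omega^\dagger\cap G$, and let $x\in\partial\Omega^\dagger$ be an interior point of $K$. Each ball about $x$ eventually meets both $\Omega_n$ and its complement. So there are $x_n\in\partial\Omega_n\cap K$ with $x_n\to x$.

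By the Arzelà–Ascoli theorem, $\Omega^\dagger$ satisfies (5.5) at $x$. This proves the last assertion. It also shows that every shape whose boundary is not $C^{2,\gamma}$ is unreachable, and such shapes are dense. ∎

**Remark 5.6.** Let $\Omega^\dagger$ be unreachable, and take the exact data $y_d=y_{\Omega^\dagger}|_E$ in the tracking cost. The solutions $z_\alpha$ of $(P)$ satisfy $\|z_\alpha-y_d\|^2_{L^2(E)}\le\alpha|D|$. So the observations converge as $\alpha\searrow0$, while the shapes stay at distance at least $\delta$ from $\Omega^\dagger$. No rule for choosing $\alpha$ and no other continuous misfit functional avoids this.

**Remark 5.7.** With $p:=-\alpha q\le0$, Lemma 5.1 and (5.6) give, near $K$,

$$-\Delta p+\zeta p=0\ \text{ in }\Omega,\qquad\zeta\in\partial_\circ\beta(y),\qquad\alpha+\nabla y\cdot\nabla p=0\ \text{ on }\partial\Omega .$$

The last relation has the form conjectured in [5]. Our $p$ is a multiplier on the design region only. We do not identify it with an adjoint state in $E$, which has no meaning for general $F$.

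**Remark 5.8.** The proof uses global optimality, and we make no claim about local minimizers. Nothing is asserted on $\partial E\cup\partial D$, and the constants may degenerate as $K$ approaches this set. They are obtained in part by compactness and are not explicit. We leave open whether the connectedness of $G$ and the condition $f_0>0$ can be weakened.
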